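# How Many Trees Does Regularized Gradient Boosting Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Gradient Boosting (RGB) charges a regression tree with $n$ internal nodes and leaf vector $\mathbf w$ the penalty $\|\mathbf w\|_q\sqrt{4n+2}$. It charges nothing for the number of trees. We ask how many trees are needed to reproduce the predictions of an arbitrary ensemble on $m$ points of $\mathbb R^d$ without substantially increasing its penalty, and we answer the question for fixed $d$ and every $q$. For $q>2$, every ensemble can be rewritten *exactly* with $(\log m)^{d+o(1)}$ trees and at most $1+\epsilon$ times its penalty. The exponent $d$ is optimal, even if $1+\epsilon$ is replaced by any constant. For $q=2$, the best factor achievable with $T\ge\operatorname{polylog}(m)$ trees is $\Theta((\log m/\log T)^d)$, so polynomially many trees are needed. For $q<2$, a constant factor requires $\Theta(m)$ trees. For $q>2$, we also give a boosting algorithm that minimizes the RGB objective within a factor $1+\epsilon$ in polylogarithmically many rounds, however weak the regularization.

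## 1 Introduction

Gradient Boosting [Friedman, 2001] builds a predictor by adding regression trees one at a time, and libraries such as XGBOOST [Chen and Guestrin, 2016] control each tree through its size and the norm of its leaf values. Cortes, Mohri, and Storcheus [2019] derived learning guarantees for this practice, building on [Cortes et al., 2014]. They turned these guarantees into the RGB objective, in which each tree pays the $q$-norm of its leaf values times the square root of its size. Neither their bound nor their objective depends on the number $T$ of trees. Yet $T$ is the number of rounds of training and the number of traversals per prediction.

We therefore ask: *how many trees are needed to realize the penalty that an unlimited ensemble can achieve?*

General sparsification results give polynomial answers. By Carathéodory's theorem, $m$ trees suffice on $m$ points. Maurey's sampling argument [Pisier, 1981] gives mean-square error $v^2$ with about $1/v^2$ trees. Grønlund, Larsen, and Mathiasen [2019] showed that $\Theta(\log(mv^2)/v^2)$ hypotheses are sufficient, and for general base families necessary, to come within $v$ of the best margin. Retaining a constant fraction of a margin $\rho$ in this way costs about $1/\rho^2$ hypotheses. For families of bounded VC-dimension, Alon et al. [2021] fit the labels with $\widetilde O(1/\rho)$ hypotheses, using a nonlinear aggregation rule. All of these bounds can be polynomial in $m$ when the margin is small.

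Work specific to trees has addressed other questions. Komusiewicz et al. [2023] compare the number of nodes in an ensemble and in a single tree, without a cost on leaf values. Ki and Guntuboyina [2026] relate the $\ell_1$ leaf penalty to Hardy–Krause variation, leaving $T$ unrestricted.

We show that the answer depends sharply on $q$, a parameter that does not appear in the Rademacher bound behind RGB.

| Leaf norm | Trees needed to keep the penalty within a constant factor |
|---|---|
| $q>2$ | $(\log m)^{d+o(1)}$ |
| $q=2$ | $m^{\Theta(1)}$ |
| $q<2$ | $\Theta(m)$ |

Our upper bounds preserve every training prediction exactly. They therefore hold for every loss, margin, and regularization strength. The main tool is a cancellation inequality: once there are substantially more than $(\log m)^d$ trees, a randomly signed sum of them has a much cheaper representation.

Several ingredients are classical. We use range-tree decompositions [Bentley, 1980], the grouping of intervals in filtering search [Chazelle, 1986], and the greedy quantization of functions of bounded $p$-variation [Koch and Tataru, 2005]. Shrinking a residual repeatedly and finishing with a crude method follows Sherman [2017]. Our hard instance for $q>2$ is a lacunary series of the kind used in the study of mixed smoothness [Dũng et al., 2018]. For $d=1$, our result for $q=2$ is analogous to the depth–weight trade-off of Dinitz, Elkin, and Solomon [2008] for spanning trees on a line.

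Section 2 formalizes the question. Section 3 gives the upper and lower bounds, and Section 4 presents the algorithm. All proofs are in the Appendix.

## 2 The Price of a Small Ensemble

Throughout, $d\ge1$ and $q\in[1,\infty]$ are fixed. The letters $c,C$ denote positive constants that depend only on $d$ and $q$ and may change from line to line. We assume $m\ge3$ and write $\ell=\lceil\log_2m\rceil$.

### 2.1 The RGB Penalty as a Norm

Trees are binary, with splits of the form $[x]_j\le\theta$. For a tree $h$ with $n$ internal nodes and leaf vector $\mathbf w$, and for an ensemble $F=h_1+\dots+h_T$, define

$$\Omega(h)=\|\mathbf w\|_q\sqrt{4n+2},\qquad \Omega(F)=\sum_{t=1}^T\Omega(h_t).$$

The objective in Equation 7 of [Cortes et al., 2019] is then

$$L(F)=\mathcal L(F)+\beta\,\Omega(F),\tag{1}$$

where $\mathcal L\ge0$ is the empirical loss. Here we have absorbed the mixture weights into the leaf values and a factor common to all trees into $\beta>0$. We allow the families $\mathcal H_{n,\lambda,q}$ of every size $n$, and charge each tree to the smallest family that contains it.

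Let $S\subset\mathbb R^d$ have at most $m$ points. For $f\colon S\to\mathbb R$, let $\Omega_T(f)$ be the least penalty of an ensemble of at most $T$ trees that equals $f$ on $S$, and let $\Omega_\infty(f)=\inf_T\Omega_T(f)$. Deleting a split with no point of $S$ on one side does not increase the penalty, so trees with at most $m$ leaves suffice. It follows that these minima are attained and that $\Omega_\infty$ is a norm on $\mathbb R^S$. We study the *price of using $T$ trees*,

$$\kappa(T,m)=\sup_{|S|\le m}\ \sup_{f\ne0}\ \frac{\Omega_T(f)}{\Omega_\infty(f)}.$$

It is nonincreasing in $T$, and Carathéodory's theorem gives $\kappa(m,m)=1$.

Define $p$ and, when $q>2$, its conjugate $p'$ by

$$\frac1p=\frac1q+\frac12,\qquad \frac1{p'}=\frac12-\frac1q.$$

Thus $1<p\le2$ exactly when $q>2$. Since a tree has $n+1$ leaves, Hölder's inequality gives

$$\|\mathbf w\|_p\le\Omega(h).\tag{2}$$

### 2.2 Trees as Families of Boxes

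After replacing coordinates by their ranks, we may regard $S$ as a subset of any grid $\{0,\dots,M-1\}^d$ with $M\ge m$. Leaves are then *boxes*, that is, products of integer intervals. A family of boxes is *separable* if some tree contains them in distinct leaves.

**Lemma 1.** *If $\mathcal B$ is a separable family of $r$ boxes, then $\sum_{B\in\mathcal B}w_B1_B$ is computed by one tree of penalty at most $Cr^{1/p}\max_B|w_B|$.*

A *$b$-adic interval* has the form $[ib^j,(i+1)b^j)$. A *run of level $j$* is a union of consecutive $b$-adic intervals of length $b^j$ inside one of length $b^{j+1}$. Grouping maximal $b$-adic subintervals by their parents shows that every interval of $\{0,\dots,b^k-1\}$ is a disjoint union of runs, at most two of each level $0\le j<k$.

The *shape* of a product of $b$-adic intervals is its tuple of side lengths. The boxes of one shape form a grid and are separable. Every box is a disjoint union of dyadic boxes ($b=2$), at most $2^d$ of each shape.

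## 3 Sparsity Guarantees

We begin with the cancellation inequality. The triangle inequality bounds its left-hand side by $T$, so it becomes informative when $T$ is slightly larger than $\ell^d$.

**Theorem 2.** *Let $q>2$ and $T\ge2$. Let $h_1,\dots,h_T$ be trees with $\Omega(h_t)\le1$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Then*

$$\mathbb E\,\Omega_\infty\Big(\sum_{t=1}^T\sigma_th_t\Big)\le C\,\ell^{d/p'}\,T^{1/p}(\log T)^{d+1}.$$

Decomposing every leaf into dyadic boxes would cut it into about $\ell^d$ pieces and give a larger exponent. The proof instead places the leaves in containers that hold only $O(T)$ leaves each, and uses separate rank coordinates in each container.

Theorem 2 shows that sampling trees leaves an error that is small *in penalty*. The next lemma removes such an error exactly.

**Lemma 3.** *Let $q>2$. For every integer $k\ge1$, we have $\kappa(2k^d,m)\le Ck^dm^{2d/k}$.*

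Combining these two results with a lower bound gives our main theorem.

**Theorem 4.** *Let $q>2$.*

*(a) For every $\epsilon\in(0,1]$, we have $\kappa(T,m)\le1+\epsilon$ whenever*

$$T\ge C\,\epsilon^{-p'}\,\ell^d\,\big(\log(2\ell/\epsilon)\big)^{(d+1)p'+1}.$$

*(b) For every $T\ge1$,*

$$c\,m^{c/T^{1/d}}\le\kappa(T,m)\le C\,T\,m^{8d/T^{1/d}}.$$

By (a), for every sample, loss, and $\beta$, some ensemble of $(\log m)^{d+o(1)}$ trees comes within a factor $1+\epsilon$ of the infimum of (1). The same number of trees retains every positive normalized margin $y_iF(x_i)/\Omega(F)$ up to this factor, however small the margin is. The new trees may be larger than the original ones, and the penalty accounts for their size. To preserve $F$ on all of $\mathbb R^d$, take $S$ to contain one point from each cell of the grid formed by the thresholds of $F$.

By (b), any constant factor requires order $(\log m)^d$ trees. Moreover, for $T\le(\log m/\log\log m)^d$ the price is $m^{\Theta(T^{-1/d})}$.

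The behavior changes at $q=2$, the value used in the experiments of Cortes et al. [2019].

**Theorem 5.** *Let $C\ell^{2d+2}\le T\le m$.*

*(a) If $q=2$, then*

$$c\Big(\frac{\log m}{\log T}\Big)^d\le\kappa(T,m)\le C\Big(\frac{\log m}{\log T}\Big)^d.$$

*(b) If $q<2$, then*

$$c\Big(\frac mT\Big)^{\frac1q-\frac12}\le\kappa(T,m)\le C\Big(\frac mT\Big)^{\frac1q-\frac12}\Big(\frac{\log m}{\log T}\Big)^{d/p}.$$

Thus at $q=2$ the price is bounded exactly when $T$ is at least a fixed power of $m$. For $q<2$, Carathéodory's bound is optimal up to constants.

These lower bounds persist if we ask only for the same logistic loss, rather than the same predictions.

**Proposition 6.** *For all $q,T,m$, there are a sample of at most $42m^3$ examples with labels in $\{-1,1\}$ and an ensemble $F$ with $\Omega(F)=1$ such that the following holds. Every ensemble of at most $T$ trees whose logistic loss is at most that of $F$ has penalty at least $\kappa(T+1,m)-2$.*

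The analysis also covers leaf penalties without a size factor. Ki and Guntuboyina [2026] observe that the squared $\ell_2$ penalty of XGBOOST can be driven to zero by using more trees. The next result shows that, after multiplication by $T$, it is already close to a squared norm for $T=(\log m)^{d+o(1)}$.

**Corollary 7.** *For $1<p\le2$, Theorem 4 also holds for the penalty $\|\mathbf w\|_p$. Let $T_1$ be a number of trees satisfying Theorem 4(a) for $p=2$, and let $U$ be the least value of $\sum_t\|\mathbf w_t\|_2$ over all representations of $f$. For $T>T_1$, the least value of $\sum_t\|\mathbf w_t\|_2^2$ over representations with at most $T$ trees lies between $U^2/T$ and $(1+\epsilon)^2U^2/(T-T_1)$.*

## 4 Algorithm

Theorem 4 shows that a small near-optimal ensemble exists. We now show that polylogarithmically many trees can be found with polylogarithmically many tree searches. In this section, $q>2$ and $\mathcal L\colon\mathbb R^S\to[0,\infty)$ is convex and differentiable.

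### 4.1 A Dyadic Corrector

Let $\mathcal D$ be the set of dyadic boxes of $\{0,\dots,2^\ell-1\}^d$ that meet $S$. It has at most $m(\ell+1)^d$ elements. For $z\in\mathbb R^{\mathcal D}$, let $Az=\sum_Dz_D1_D$, viewed as a function on $S$.

**Lemma 8.** *There are $K_1,K_2\ge1$ with $K:=K_1K_2\le C\ell^{d+1/2}$ such that:*

*(a) every ensemble $F$ equals $Ay$ for some $y$ with $\|y\|_p\le K_1\Omega(F)$;*

*(b) every $Az$ equals an explicit ensemble $\mathrm{Trees}(z)$ of at most $(\ell+1)^{d+1}$ trees, with penalty at most $K_2\|z\|_p$.*

Given a penalty budget $\theta>0$ and a number of rounds $T$, set $\tau=K_1\theta T^{-1/p'}$ and $\mu=\beta K_2\tau^{1-p}$. The *corrector* of an ensemble $g$ is

$$z(g)=\operatorname*{argmin}_z\ \mathcal L(g+Az)+\frac\mu p\|z\|_p^p.\tag{3}$$

This is an explicit convex program and involves no search over trees.

### 4.2 Pseudocode

Algorithm 1 applies the conditional gradient method [Frank and Wolfe, 1956] to a smoothed loss, a combination studied for example by Lan [2013]. The point specific to trees is that the correction introduced by smoothing can be returned as a few inexpensive trees. As in RGB, each round trades fit to the gradient against complexity.

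**Algorithm 1** Corrected RGB. Input: $\beta,\theta,T$, and $g_0=0$.

1. **for** $t=0,\dots,T-1$ **do**
2. $\quad u_t\leftarrow-\nabla\mathcal L\big(g_t+Az(g_t)\big)$
3. $\quad h_t\leftarrow\operatorname{argmax}_{h:\,\Omega(h)\le\theta}\ u_t\cdot h-\beta\,\Omega(h)$
4. $\quad g_{t+1}\leftarrow(1-\eta_t)g_t+\eta_th_t$, where $\eta_t=2/(t+2)$
5. **return** $F=g_T+\mathrm{Trees}(z(g_T))$

**Theorem 9.** *The output of Algorithm 1 has at most $T+(\ell+1)^{d+1}$ trees. For every ensemble $F^*$ with $\Omega(F^*)\le\theta$,*

$$L(F)\le L(F^*)+33K\beta\theta\,T^{-1/p'}.$$

*In particular, let $V=\min_z\{\mathcal L(Az)+\beta K_2\|z\|_p\}$. If $V=0$, the zero ensemble is optimal. Otherwise, the choices $\theta=V/\beta$ and $T=\lceil(33K^2/\epsilon)^{p'}\rceil$ give $L(F)\le(1+\epsilon)\min L$.*

The number of rounds is $O((\ell^{2d+1}/\epsilon)^{p'})$ for $\epsilon\le1$. It does not depend on $\beta$, on the norm of the solution, or on the smoothness of the loss. By contrast, the $O(1/t)$ rate stated for RGB is additive, and it scales with the Lipschitz constants of the gradient and the squared radius of a level set.

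## 5 Conclusion

The exponent of the leaf norm determines how many trees the RGB penalty requires: polylogarithmically many for $q>2$, polynomially many for $q=2$, and linearly many for $q<2$.

Our results are worst-case statements in fixed dimension, with constants that grow at least exponentially in $d$. Algorithm 1 assumes exact tree searches and has not been evaluated empirically. For $q>2$, a power of $\log\log m$ separates the necessary and sufficient numbers of trees. We also do not know whether the exponent $d$ remains necessary when only the minimum margin must be preserved.

## References

- N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.
- J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 1980.
- B. Chazelle. Filtering search: a new approach to query-answering. *SIAM Journal on Computing*, 1986.
- T. Chen and C. Guestrin. XGBoost: a scalable tree boosting system. *KDD*, 2016.
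- C. Cortes, M. Mohri, and D. Storcheus. Regularized gradient boosting. *NeurIPS*, 2019.
- C. Cortes, M. Mohri, and U. Syed. Deep boosting. *ICML*, 2014.
- Y. Dinitz, M. Elkin, and S. Solomon. Shallow, low, and light trees, and tight lower bounds for Euclidean spanners. arXiv:0801.3581, 2008.
- D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.
- M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 2001.
- A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. arXiv:1901.10789, 2019.
- D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
- H. Koch and D. Tataru. Dispersive estimates for principally normal pseudodifferential operators. *Communications on Pure and Applied Mathematics*, 2005.
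- C. Komusiewicz, P. Kunz, F. Sommer, and M. Sorge. On computing optimal tree ensembles. arXiv:2306.04423, 2023.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017.

## A Appendix

### A.1 Proof of Lemma 1

Start with a tree separating $\mathcal B$. Whenever one side of a split contains no box of $\mathcal B$, replace the split by its other subtree. This leaves $r$ leaves, each containing one box. Cut out each box with at most $2d$ further splits, assign it the value $w_B$, and assign zero to all other leaves. The resulting tree has at most $(2d+1)r$ leaves, so its penalty is at most $r^{1/q}\max_B|w_B|\cdot2\sqrt{(2d+1)r}$. $\square$

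### A.2 Proof of Theorem 2

We work in $\{0,\dots,2^\ell-1\}^d$. For $t\le T$, let $\mathcal B_t$ be a family of disjoint boxes, and let $a_t=\sum_{B\in\mathcal B_t}w_{t,B}1_B$ with $|w_{t,B}|\le1$. Put $R=\sum_t|\mathcal B_t|$. We first prove

$$\mathbb E\,\Omega_\infty\Big(\sum_t\sigma_ta_t\Big)\le C\,\ell^{(d-1)/p'}R^{1/p}(\log T)^{d+1}.\tag{4}$$

Boxes from different families are counted separately, even if they coincide.

**Step 1: containers.** For an interval $I$, let $\widehat I$ be the smallest dyadic interval containing it. Either $\widehat I$ is a single point, or $I$ contains the two middle points of $\widehat I$. In both cases, all intervals with the same $\widehat I$ share a point.

The *hull* of $I_1\times\dots\times I_d$ is $Q=\widehat I_1\times\dots\times\widehat I_{d-1}$. (For $d=1$ there is one trivial hull.) Two disjoint boxes with the same hull must have disjoint last sides. Hence, among the $R_Q$ boxes with hull $Q$, every integer belongs to at most $T$ last sides.

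List the left endpoints of these last sides as $e_1\le e_2\le\cdots$, and cut the last axis immediately before $e_T,e_{2T},\dots$. There are at most $R_Q/T$ cuts, and each splits at most $T$ boxes. We obtain at most $2R_Q$ pieces.

For each resulting segment $J$ of the axis, call $Q\times J$ a *container*. It holds at most $2T$ pieces of boxes with hull $Q$. Indeed, at most $T$ last sides contain the first point of $J$, and fewer than $T$ begin later in $J$.

**Step 2: local coordinates.** The faces of these pieces divide each side of their container into at most $4T+1$ elementary intervals. Number the elementary intervals consecutively from zero, and define *local dyadic boxes* with respect to these numbers. There are at most $(C\log T)^d$ local shapes. Decompose each piece into local dyadic boxes, at most $2^d$ of each local shape.

Fix a hull shape $s$ and a local shape $s'$. The local boxes of shape $s'$, taken over all containers with hull shape $s$, form a separable family. To separate them, split first along the grid of hulls, then along the segments of each hull, and finally along the local grid of each container.

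Collecting terms gives

$$\sum_t\sigma_ta_t=\sum_{s,s'}g_{s,s'},\qquad g_{s,s'}=\sum_Dz_D1_D,\qquad z_D=\sum_t\sigma_tv_{t,D},$$

where $D$ ranges over the family associated with $(s,s')$. Because the boxes of $\mathcal B_t$ are disjoint, at most one of them contributes to a given $D$, so $|v_{t,D}|\le1$. If $R_s$ original boxes have hull shape $s$, then at most $r=2^{d+1}R_s$ of the numbers $v_{t,D}$ are nonzero.

**Step 3: cancellation.** Since $p\le2$,

$$\mathbb E\|z\|_p^p\le\sum_D\Big(\sum_tv_{t,D}^2\Big)^{p/2}\le\sum_{D,t}|v_{t,D}|^p\le r.$$

Divide the boxes into the class $0<|z_D|\le1$ and the classes $2^{i-1}<|z_D|\le2^i$, for $1\le i\le\lceil\log_2T\rceil$. By Lemma 1, the first class gives a tree of penalty at most $Cr^{1/p}$, and each other class gives a tree of penalty at most $C\|z\|_p$. Therefore

$$\mathbb E\,\Omega_\infty(g_{s,s'})\le CR_s^{1/p}\log T.$$

There are $(\ell+1)^{d-1}$ hull shapes, so Hölder's inequality gives $\sum_sR_s^{1/p}\le(\ell+1)^{(d-1)/p'}R^{1/p}$. Summing over $s$ and $s'$ proves (4).

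**Step 4: general leaf values.** We may assume that each $h_t$ has at most $m$ leaves. For $j\ge0$, let $N_j$ count the leaves, over all $T$ trees, whose absolute value lies in $(2^{-j-1},2^{-j}]$. By (2), these classes contain all nonzero leaves, and $\sum_j2^{-jp}N_j\le2^pT$. Using Hölder's inequality for $j\le\ell$ and $N_j\le mT$ for $j>\ell$, we get

$$\sum_{j\ge0}2^{-j}N_j^{1/p}\le2(\ell+1)^{1/p'}T^{1/p}+T^{1/p}.$$

Applying (4) to each class, rescaled by $2^j$, and summing completes the proof. $\square$

### A.3 Proof of Lemma 3

Let $b=\lceil m^{1/k}\rceil$ and work in $\{0,\dots,b^k-1\}^d$. Take an ensemble $(h_t)$ attaining $\Omega_\infty(f)$. Decompose the first $d-1$ sides of every leaf into $b$-adic intervals of lengths $1,\dots,b^{k-1}$, at most $2b$ of each length. Grouping by shape writes $f$ as a sum of $k^{d-1}$ functions $g$ of the form

$$g(x',y)=u_Q(y)\quad\text{for }x'\in Q,$$

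where $Q$ ranges over the $(d-1)$-dimensional $b$-adic boxes of one shape. We treat each $g$ separately.

Set $u_Q(-1)=0$ and define the norm

$$V(g)=\Big(\sum_Q\ \sup_{-1\le y_0<y_1<\cdots}\ \sum_i|u_Q(y_{i+1})-u_Q(y_i)|^p\Big)^{1/p}.$$

The contribution of $h_t$ to each $u_Q$ is a combination of indicators of disjoint intervals. Along any increasing sequence $(y_i)$, each of these intervals takes part in at most two nonzero differences. Each leaf contributes to at most $(2b)^{d-1}$ boxes $Q$. The inequality $|\alpha-\alpha'|^p\le2^{p-1}(|\alpha|^p+|\alpha'|^p)$, the triangle inequality, and (2) now give

$$V:=V(g)\le2(2b)^{d-1}\Omega_\infty(f).$$

Assume $V>0$. For $\tau>0$, scan each $u_Q$ from left to right while holding a value, initially zero. Reset the held value to $u_Q(y)$ whenever the two differ by more than $\tau$. The held values define a function $g^\tau$ with $|g-g^\tau|\le\tau$. The total number of resets is at most $(V/\tau)^p$.

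Put $\tau_i=Vb^{-di}$. Since $|g|\le V$, we have $g^{\tau_0}=0$, and so

$$g=\sum_{i=1}^k(g^{\tau_i}-g^{\tau_{i-1}})+(g-g^{\tau_k}).$$

The $i$-th difference is a combination of at most $2b^{dpi}$ separable boxes $Q\times I$, with coefficients at most $2\tau_{i-1}$ in absolute value. By Lemma 1, it is a tree of penalty at most $Cb^dV$. The last term is a combination of at most $b^{dk}$ single points, with coefficients at most $Vb^{-dk}$ in absolute value. It is a tree of penalty at most $CV$.

In total we use $k^{d-1}(k+1)\le2k^d$ trees, with penalty at most $Ck^db^{2d}\Omega_\infty(f)$. Finally, $b\le2m^{1/k}$. $\square$

### A.4 Test Functions for the Lower Bounds

Let $b\ge2$ be a power of two, and let $S=\{0,\dots,b^k-1\}^d$. In the lower bounds, $|\cdot|$ applied to a subset of $S$ or of an axis denotes its uniform probability, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. For $a\in\{1,\dots,k\}^d$, put

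$$v_a=\prod_{i=1}^db^{-a_i},\qquad r_a(x)=\prod_{i=1}^d(-1)^{\lfloor x_i/b^{k-a_i}\rfloor}.$$

The $i$-th factor of $r_a$ reads one binary digit of $x_i$. Flipping these $d$ digits partitions $S$ into *$a$-orbits*, each of which is a product of $d$ pairs.

A box $B=\prod_iB_i$ *cuts* an orbit if each $B_i$ contains exactly one point of the $i$-th pair. The sum of $r_a1_B$ over an orbit factorizes. It is $\pm1$ if $B$ cuts the orbit, and zero otherwise. The points of $B_i$ whose partner lies outside $B_i$ have measure at most $\min(|B_i|,2b^{-a_i})$. Hence, if $U$ is the union of the orbits cut by $B$ and $G$ is any union of $a$-orbits,

$$2^d\,|\langle1_B,r_a1_G\rangle|\le|U|\le4^d\prod_i\min(|B_i|,b^{-a_i}).\tag{5}$$

Write $\rho_i=|B_i|b^{a_i}$. We call $B$ *near* $a$ if $b^{-1/2}<\rho_i\le b^{1/2}$ for all $i$. A box is near at most one $a$.

### A.5 Proof of Theorem 4

**Part (a).** Normalize so that $\Omega_\infty(f)=1$. Then $f=\mathbb Eh$ for a random tree $h$ with $\Omega(h)=1$. Let $g$ be the average of $T_0$ independent copies of $h$. This ensemble has penalty one. Symmetrization and Theorem 2 give

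$$\mathbb E\,\Omega_\infty(f-g)\le\frac2{T_0}\,\mathbb E\,\Omega_\infty\Big(\sum_t\sigma_th_t\Big)\le C\Big(\frac{\ell^d}{T_0}\Big)^{1/p'}(\log T_0)^{d+1}.$$

Let $\Lambda=\log(2\ell/\epsilon)$ and $T_0=\lceil C_0\epsilon^{-p'}\ell^d\Lambda^{(d+1)p'}\rceil$, with $C_0\ge3$. Then $\log T_0\le C\Lambda\log C_0$, so the right-hand side is at most $\epsilon/4$ when $C_0$ is a sufficiently large constant. Fix a realization with $\Omega_\infty(f-g)\le\epsilon/4$, and repeat the construction on the residual.

After $j$ stages we have $jT_0$ trees, of total penalty at most $(1-\epsilon/4)^{-1}\le1+\epsilon/2$, and a residual of norm at most $4^{-j}$. Lemma 3 with $k=\ell$ represents this residual exactly by $2\ell^d$ trees of penalty at most $C\ell^d4^{-j}$. This is at most $\epsilon/2$ for some $j\le C\Lambda$, which proves (a).

**Upper bound in (b).** For $T\ge2$, apply Lemma 3 with $k=\lfloor(T/2)^{1/d}\rfloor\ge T^{1/d}/4$. For $T=1$, a tree with one leaf per point has penalty at most $2m^{1/p}\max|f|\le2m\,\Omega_\infty(f)$.

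**Lower bound in (b).** Let $k=\lceil4T^{1/d}\rceil$. If $m^{1/(kd)}<2$, the claim follows from $\kappa\ge1$. Otherwise, let $b$ be the largest power of two with $b^{kd}\le m$. In the setting of Section A.4, define

$$f=\sum_av_a^{1/p}r_a.$$

Each summand is a tree with $1/v_a$ leaves and penalty at most $2$. Thus $\Omega_\infty(f)\le2k^d$.

Suppose that $f=h_1+\dots+h_T$ on $S$. Let $G_a$ be the union of the $a$-orbits that meet no leaf near $a$. The leaves of all the trees have total measure $T$, and each is near at most one $a$. Therefore

$$\sum_a|G_a|\ge k^d-2^dT\ge k^d/2.$$

If $a'\ne a$, then $r_{a'}$ is invariant under one of the flips that change the sign of $r_a1_{G_a}$, so these two functions are orthogonal. Consequently, the function $\psi=\sum_av_a^{-1/p}r_a1_{G_a}$ satisfies

$$\langle f,\psi\rangle=\sum_a|G_a|\ge k^d/2.\tag{6}$$

Now fix a nonempty leaf $B$ of some $h_t$. If $B$ is near $a$, it is disjoint from $G_a$. For every other $a$, (5) gives

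$$v_a^{-1/p}|\langle1_B,r_a1_{G_a}\rangle|\le2^d|B|^{1/p'}\prod_i\min(\rho_i^{1/p},\rho_i^{-1/p'}).$$

As $a_i$ varies, $\rho_i$ runs through a geometric progression of ratio $b\ge2$. The sum of the $i$-th factor over all $a_i$ is thus at most $C$. Its sum over those $a_i$ with $\rho_i\notin(b^{-1/2},b^{1/2}]$ is at most $Cb^{-1/(2p')}$, because $p\le p'$. If $B$ is not near $a$, at least one coordinate is of the latter kind. Hence

$$|\langle1_B,\psi\rangle|\le Cb^{-1/(2p')}|B|^{1/p'}.$$

The leaves of $h_t$ have total measure one, so Hölder's inequality and (2) give $|\langle h_t,\psi\rangle|\le Cb^{-1/(2p')}\Omega(h_t)$. Comparing with (6), we obtain

$$\sum_t\Omega(h_t)\ge c\,k^db^{1/(2p')}\ge c\,b^{1/(2p')}\,\Omega_\infty(f).$$

Since $b>m^{1/(kd)}/2$ and $k\le5T^{1/d}$, the lower bound follows. $\square$

### A.6 Proof of Theorem 5

Here $p\le1$, so (2) implies $\|\mathbf w\|_1\le\Omega(h)$.

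**Upper bounds.** Let $W=\Omega_\infty(f)$. On $S$, the function $f$ is a combination of box indicators whose coefficients have total absolute value at most $W$. By Carathéodory's theorem, $m$ boxes suffice.

Set $b=\lfloor T^{1/(4d)}\rfloor\ge2$ and $k=\lceil\log_bm\rceil$. Then $k\le\ell$ and $k\le C\log m/\log T$. Decompose every side of every box into at most $2k$ runs. The *type* of a run consists of its level and its first and last positions within its parent. Distinct products of runs with the same $d$ types lie in distinct cells of a grid, so they are separable. After merging identical boxes, we have at most $(kb^2)^d\le\ell^d\sqrt T$ separable families. Together they contain at most $R=(2k)^dm$ boxes, of total absolute weight at most $(2k)^dW$.

Let $r$ be the least power of two with $r\ge2R/T$. Sort each family by decreasing absolute weight, and cut it into chunks of sizes $1,2,4,\dots,r,r,\dots$, the last possibly incomplete. The number of chunks is at most

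$$\ell^d\sqrt T\,(1+\log_2r)+R/r\le C\ell^{d+1}\sqrt T+T/2\le T,$$

by the assumption on $T$.

Within a family, each chunk after the first is at most twice as large as its predecessor, and its absolute weights are no larger than any in the predecessor. Hence the sum over all chunks of size times largest absolute weight is at most $3(2k)^dW$. By Lemma 1, the chunks are trees of total penalty at most

$$Cr^{1/p-1}k^dW\le Ck^{d/p}(m/T)^{1/p-1}W.$$

Since $1/p-1=1/q-1/2$, this proves both upper bounds.

**Lower bound for $q=2$.** Let $b$ be the least power of two with $b^{1/2}\ge2\cdot4^dT$, and let $k=\lfloor\log m/(d\log b)\rfloor$. If $k=0$, then $\log m/\log T\le C$ and the claim follows from $\kappa\ge1$. Otherwise $k\ge c\log m/\log T$. In the setting of Section A.4, let

$$f(x)=\prod_i(x_i/b^k).$$

This is the average, over $y\in S$, of the indicators of the boxes $\{x:x_i>y_i\text{ for all }i\}$. Thus $\Omega_\infty(f)\le C$ by Lemma 1.

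Suppose that $f=h_1+\dots+h_T$ on $S$, and let $W\le\sum_t\Omega(h_t)$ be the sum of the absolute values of all leaves. Call a leaf *long* for $a$ if some $\rho_i>b^{1/2}$. Let $G_a$ be the union of the $a$-orbits cut by no long leaf. By (5), the orbits cut by a long leaf $B$ have measure at most $4^db^{-1/2}|B|$. Hence

$$|G_a|\ge1-4^dTb^{-1/2}\ge1/2.$$

The average of $fr_a$ over any $a$-orbit is $(-1/2)^dv_a$. Long leaves are orthogonal to $r_a1_{G_a}$. For any other leaf, (5) gives $|\langle1_B,r_a1_{G_a}\rangle|\le2^dv_a\prod_i\min(\rho_i,1)$, and the product is at most $b^{-1/2}$ unless $B$ is near $a$. Therefore

$$2^{-d-1}\le v_a^{-1}|\langle f,r_a1_{G_a}\rangle|\le2^d\Big(\sum_{B\text{ near }a}|w_B|+b^{-1/2}W\Big).$$

Summing over $a$ gives $2^{-2d-1}k^d\le(1+k^db^{-1/2})W$. Since $k^d\le\ell^d\le T\le b^{1/2}$, we conclude that $W\ge ck^d$.

**Lower bound for $q<2$.** Place $m$ points on a coordinate axis, and let $f$ alternate between $1$ and $-1$. Using one tree per point gives $\Omega_\infty(f)\le Cm$.

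Suppose that $f=h_1+\dots+h_T$, where $h_t$ has $N_t$ leaves. Along the axis, $h_t$ has fewer than $N_t$ jumps, of total size at most $2\|\mathbf w_t\|_1$. Between any two consecutive points, the jumps $\delta_t$ of the trees satisfy $\sum_t\min(2,|\delta_t|)\ge2$. So the numbers $u_t=\min(N_t,\|\mathbf w_t\|_1)$ satisfy $\sum_tu_t\ge m-1$. Moreover,

$$\Omega(h_t)\ge\|\mathbf w_t\|_qN_t^{1/2}\ge\|\mathbf w_t\|_1N_t^{1/q-1/2}\ge u_t^{1/p}.$$

By convexity, $\sum_t\Omega(h_t)\ge T((m-1)/T)^{1/p}$. Dividing by $Cm$ proves the claim. $\square$

### A.7 Proof of Proposition 6

Choose $S$ and $f$ with $\Omega_\infty(f)=1$ and $\Omega_{T+1}(f)\ge\kappa(T+1,m)-1$, and let $F$ attain $\Omega_\infty(f)$. Note that $|f|\le1$. Repeat each $x\in S$ exactly $M=42m^2$ times, with a fraction $\pi_x$ of positive labels that is within $1/M$ of $1/(1+e^{-f(x)})$. The logistic loss of a function $g$ is proportional to $\sum_x\phi_x(g(x))$, where

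$$\phi_x(u)=\pi_x\log(1+e^{-u})+(1-\pi_x)\log(1+e^u).$$

We have $|\phi_x'(f(x))|\le1/M$, and $\phi_x''\ge1/10$ on $[-2,2]$. Let $\eta=21\sqrt m/M\le1$. On the Euclidean sphere of radius $\eta$ about $f$, the sum exceeds its value at $f$ by at least $\eta^2/20-\eta\sqrt m/M>0$. By convexity, any ensemble $F'$ with loss at most that of $F$ satisfies $|F'-f|\le\eta$ on $S$.

The difference $f-F'$ is then a single tree with at most $m$ leaves and penalty at most $2m^{3/2}\eta=1$. If $F'$ has at most $T$ trees, it follows that $\Omega_{T+1}(f)\le\Omega(F')+1$. $\square$

### A.8 Proof of Corollary 7

Choose $q>2$ with $1/p=1/q+1/2$. The penalty $\|\mathbf w\|_p$ is homogeneous and does not increase when empty leaves are deleted. It satisfies (2) with equality, and it is at most $\Omega(h)$. Sections A.2, A.3, and A.5 bound the penalty of a tree from below only through (2), so they apply unchanged.

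The lower bound $U^2/T$ is the Cauchy–Schwarz inequality. For the upper bound, take at most $T_1$ nonzero trees with total norm $U'\le(1+\epsilon)U$. Split the $t$-th tree into $k_t=\lceil(T-T_1)\|\mathbf w_t\|_2/U'\rceil$ equal summands. There are at most $T$ trees, and their squared norms sum to $\sum_t\|\mathbf w_t\|_2^2/k_t\le U'^2/(T-T_1)$. $\square$

### A.9 Proof of Lemma 8

For (a), decompose each leaf into at most $(2\ell+2)^d$ dyadic boxes. Within one tree these boxes are disjoint. By (2) and the triangle inequality, we may take $K_1=(2\ell+2)^{d/p}$.

For (b), each of the $(\ell+1)^d$ shapes has at most $m$ boxes in $\mathcal D$. Sort their absolute coefficients as $z_1^*\ge z_2^*\ge\cdots$, and form one tree from the ranks in $[2^j,2^{j+1})$, for each $0\le j\le\ell$. By Lemma 1, its penalty is at most $C2^{j/p}z^*_{2^j}$. Since

$$\sum_j2^j(z^*_{2^j})^p\le2\sum_i(z_i^*)^p,$$

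the $p$-th powers of the penalties of all these trees sum to at most $C\|z\|_p^p$. By Hölder's inequality, we may take $K_2=C(\ell+1)^{(d+1)/p'}$. Thus $K\le C\ell^{d+1/p'}\le C\ell^{d+1/2}$. $\square$

### A.10 Proof of Theorem 9

Let $\Psi(g)$ be the minimum value in (3), and put $\Delta_t=\Psi(g_t)+\beta\Omega(g_t)-L(F^*)$. Fix a round $t$, and write $z=z(g_t)$, $u=u_t$, and $\eta=\eta_t$.

The optimality condition for (3) is $A^\top u=\mu\operatorname{sgn}(z)|z|^{p-1}$, coordinatewise. In particular, $u\cdot Az=\mu\|z\|_p^p$. Convexity of $\mathcal L$ at $g_t+Az$ therefore gives

$$\mathcal L(F^*)\ge\Psi(g_t)-u\cdot(F^*-g_t).\tag{7}$$

The ensemble $F^*$ is a convex combination of trees that each have penalty $\Omega(F^*)\le\theta$. By Line 3,

$$u\cdot h_t-\beta\Omega(h_t)\ge u\cdot F^*-\beta\Omega(F^*).\tag{8}$$

We have $\Omega(g_{t+1})=(1-\eta)\Omega(g_t)+\eta\Omega(h_t)$, so all iterates have penalty at most $\theta$. By Lemma 8(a), $h_t-g_t=Ay$ with $\|y\|_p\le2K_1\theta$. Using $z-\eta y$ as a candidate corrector for $g_{t+1}$ leaves the argument of $\mathcal L$ unchanged. The function $s\mapsto\operatorname{sgn}(s)|s|^{p-1}$ is $(p-1)$-Hölder with constant $2$, so

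$$\Psi(g_{t+1})\le\mathcal L(g_t+Az)+\frac\mu p\|z-\eta y\|_p^p\le\Psi(g_t)-\eta\,u\cdot(h_t-g_t)+D\eta^p,$$

where $D=8\mu(K_1\theta)^p$. Together with (7) and (8), this yields

$$\Delta_{t+1}\le(1-\eta_t)\Delta_t+D\eta_t^p.$$

Multiply by $(t+1)(t+2)$ and sum over $0\le t<T$. The terms in $\Delta_t$ telescope, and $(t+1)(t+2)\eta_t^p\le4T^{2-p}$. Hence

$$\Delta_T\le4DT^{1-p}=32\mu\tau^p=32\beta K_2\tau.$$

For $z=z(g_T)$, Lemma 8(b) and Young's inequality give

$$\beta\,\Omega(\mathrm{Trees}(z))\le\beta K_2\|z\|_p\le\frac\mu p\|z\|_p^p+\beta K_2\tau.$$

Therefore

$$L(F)-L(F^*)\le\Delta_T+\beta K_2\tau\le33K\beta\theta\,T^{-1/p'}.$$

For the last assertion, let $F^*$ minimize $L$. It exists because $\mathcal L+\beta\Omega_\infty$ is continuous and coercive on $\mathbb R^S$. The two parts of Lemma 8 and $\mathcal L\ge0$ give $L(F^*)\le V\le KL(F^*)$. If $V=0$, then $\Omega(F^*)=0$ and the zero ensemble is optimal. Otherwise $\theta=V/\beta\ge\Omega(F^*)$, and the error term is at most $33K^2T^{-1/p'}L(F^*)\le\epsilon L(F^*)$. $\square$
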